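# ONE-SWEEP SEPARATION BY QR-BASED PARALLEL FASTICA WITH MANY ITERATIONS PER COLUMN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel FastICA with QR-orthogonalisation is known to converge quadratically near a demixing matrix. In this paper we treat starting points far from every demixing matrix. We work in the ideal ICA model with $m$ sources, under nondegeneracy conditions on the contrast and the sources. For almost every start it suffices that each column is attracted by *some* source under one-unit FastICA, even if several columns are attracted by the same one. If the number $p$ of FastICA iterations per column is large, a single sweep then separates all sources, with an error doubly exponentially small in $p$. For the kurtosis contrast, nonzero kurtoses and a uniformly random start, $p=O(\log m)$ suffices with high probability. This order is optimal among one-sweep bounds valid for all such kurtoses. For the same contrast and sources we also prove almost everywhere convergence for every fixed $p$.

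## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures. The one-unit FastICA algorithm extracts one of them, and for the kurtosis contrast it converges from almost every start in the ideal model [3]. For other contrasts it may have spurious attractors [5].

Hüper, Shen and Seghouane [1] proposed three generalisations on the orthogonal group $O_m$, in which each sweep ends with a QR-decomposition. Their Theorem 4.1 allows any number of FastICA iterations per column. It states that convergence to a demixing matrix, *if it occurs*, is locally quadratic. They leave open whether the algorithms converge, and whether full rank is preserved. The later analyses of QR-based FastICA [2] and of symmetric FastICA [4] also establish local rates.

The closest global results concern tensors of order three. Sharan and Valiant [6] recover $k$ incoherent factors in dimension $n$ by $O(k(\log k+\log\log n))$ orthogonalised steps, periodically redrawing the unconverged columns. The simultaneous methods of [7], [8] need an initial matrix subspace iteration, whose length depends on gaps between the weights of the factors.

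In this work we remove the convergence hypothesis from the theorem of [1] in three settings.

- For general nondegenerate contrasts and large $p$, the domain of convergence of the fully parallel algorithm contains almost every matrix whose columns lie in one-unit basins of sources (Theorem 4.1).
- For the kurtosis contrast with nonzero kurtoses, $O(\log m)$ parallel rounds and one QR-decomposition separate all sources with high probability. No restarts, special initialisation or gaps between the kurtoses are needed. For one sweep, the order $\log m$ is optimal in the worst case over the kurtoses (Theorem 4.2).
- In the same setting, all three algorithms converge almost everywhere for every fixed $p$. This remains true for sufficiently accurate sample averages (Theorem 4.6).

The first two results require exact expectations and exact arithmetic, since they orthogonalise nearly dependent columns. The third gives no bound on the total number of sweeps.

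Several ideas come from elsewhere. Hook [9] related the leverage scores of strongly graded matrices to optimal assignments. The exclusion of near ties by random weights goes back to the isolation lemma [10], and Lemma 4.4 uses a rectangular form of Bristol's relative gain array [11]. Our logarithmic coordinates imitate Böttcher's construction at a superattracting fixed point. Unstable fixed points are excluded by the usual stable manifold argument, compare [12].

The whitened observation is $w=As$ with $A\in O_m$ and $m\ge3$. The sources $s_i$ are independent, with mean zero, variance one and kurtoses $\kappa_i=\mathbb E[s_i^4]-3$. The algorithms commute with orthogonal changes of coordinates, so we take $A=I$. The demixing matrices then form the set $\mathcal P$ of signed permutation matrices.

## 2. ALGORITHMS

We write $X=[x_1,\dots,x_m]=(x_{ij})$ and denote the coordinate vectors by $e_i$. Matrix distances use the Frobenius norm, and convergence is understood up to column signs. Null sets and probabilities refer to the uniform measure on spheres and to Haar measure on $O_m$.

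For an even contrast $G$, one-unit FastICA is the map

$$\psi(x)=\frac{h(x)}{\|h(x)\|},\qquad h(x)=\mathbb E[G'(x^\top s)s]-\mathbb E[G''(x^\top s)]\,x .$$

Let $\mathcal B\subset S^{m-1}$ be the set of points whose $\psi$-orbit is defined and converges, up to sign, to some $e_r$. We use two conditions.

**(A1)** For some $d\in\{2,3\}$ we have $h_i(x)=x_i^d\,a_i(x)$ for all $i$. Here $a_i$ is $C^1$ and $a_i(e_r)\ne0$ for all $i,r$.

**(A2)** At almost every point, $\psi$ is defined and has an invertible derivative.

To interpret (A1), let $G$ be smooth with polynomially bounded derivatives, and let the sources have all moments. Put $v=\sum_{l\ne i}x_ls_l$. By independence, the Taylor expansion of $h_i$ in the variable $x_i$ is

$$h_i(x)=\tfrac12\mathbb E[s_i^3]\,\mathbb E[G'''(v)]\,x_i^2+\tfrac16\kappa_i\,\mathbb E[G''''(v)]\,x_i^3+O(x_i^4).$$

Suppose $\mathbb E[s_iG'(s_i)-G''(s_i)]\neq0$ for all $i$. Then (A1) holds with $d=2$ if all $\mathbb E[s_i^3]$ and $\mathbb E[G'''(s_i)]$ are nonzero. It holds with $d=3$ if all third moments vanish and all $\kappa_i$ and $\mathbb E[G''''(s_i)]$ are nonzero.

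We show in Section 4 that (A1) implies (A2) when $h$ is real analytic. This includes $G=\log\cosh$ and the Gaussian contrast for bounded sources.

By the *kurtosis case* we mean $G(u)=u^4/4$ with all $\kappa_i$ finite and nonzero. Then $h_i(x)=\kappa_ix_i^3$, both conditions hold, and

$$\psi^p(x)\ \text{ is proportional to }\ \big(\kappa_i^{(N-1)/2}x_i^N\big)_{i=1}^m,\qquad N=3^p. \tag{1}$$

Let $P(v_1,\dots,v_n)$ be the orthogonal projector onto $\{v_1,\dots,v_n\}^\perp$. For $Y=[y_1,\dots,y_{m-1}]$ of full rank, let $Q(Y)\in O_m$ be its Gram-Schmidt orthonormalisation, completed by a unit normal. Appending $x_m$ before the QR-decomposition, as in [1], affects only the sign of this normal.

We describe one sweep of each algorithm, with $p\ge1$ iterations per column. Vectors are normalised before $\psi$ is applied. The numbering is that of [1], whose Algorithm 2.1 uses the polar decomposition and is not treated here.

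**Algorithm 2.2**
1. Independently for $j=1,\dots,m-1$, compute $y_j=\psi^p(x_j)$.
2. Replace $X$ by $Q(Y)$.

**Algorithm 2.3**
1. Successively for $j=1,\dots,m-1$, compute $z_j=P(y_1,\dots,y_{j-1})x_j$ and $y_j=\psi^p(z_j)$.
2. Replace $X$ by $Q(Y)$.

**Algorithm 2.4**
1. Successively for $j=1,\dots,m-1$, compute $z_j=P\big(\psi^{(j-1)p}(z_1),\dots,\psi^{p}(z_{j-1})\big)x_j$ and $y_j=\psi^{(m-j)p}(z_j)$.
2. Replace $X$ by $Q(Y)$.

A sweep is *defined* if no zero vector is normalised and all the families being orthogonalised have full rank. The iterate after $k$ sweeps is $X^{(k)}$.

## 3. EXAMPLES

Two exact computations for Algorithm 2.2 in the kurtosis case illustrate what can happen.

First let $m=3$ with equal kurtoses, and take $x_1\propto(4,3,2)^\top$ and $x_2\propto(8,-6,-7)^\top$. One-unit FastICA sends both columns to $\pm e_1$. However, by (1),

$$y_1\times y_2\ \propto\ \big(12^N-21^N,\ 16^N+28^N,\ -2\cdot24^N\big)^\top .$$

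Hence $Q(Y)=[\pm e_1,\pm e_3,\pm e_2]+O((6/7)^N)$. The two columns collide, but their small entries still determine the remaining sources.

Next, rank can be lost. For a unit vector $u\in\mathbb R^6$ put $H_u=I-2uu^\top$. The entrywise cube of $H_u$ has determinant $-1$ at $u=e_1$. At $u=(1,\dots,1)^\top/\sqrt6$ its eigenvalues are $1/3$ (five times) and $1/9$. So the determinant vanishes for some $u$. For $m\ge7$ and $p=1$, the sweep at $\operatorname{diag}(H_u,I)$ is then undefined. An exceptional set of starting points is therefore unavoidable.

## 4. GLOBAL CONVERGENCE

Under repeated application of $\psi$, the entries of a column acquire very different magnitudes. Unless there is a near tie, every projection arising in the QR-decomposition is then dominated by a single term. We will see that this alone forces $Q(Y)$ to be close to $\mathcal P$.

**Theorem 4.1** *Assume (A1) and (A2).*

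*(a) For almost every $X^{(0)}$ whose first $m-1$ columns lie in $\mathcal B$, there is a $p_0$ such that the following holds for all $p\ge p_0$. Every sweep of Algorithm 2.2 is defined,*

$$\operatorname{dist}(X^{(1)},\mathcal P)\le 3m\exp\big(-d^{\,p}/(2p^2)\big),$$

*and the iterates converge to a demixing matrix with order at least $d^{\,p}$.*

*(b) The set $\mathcal B$ has full measure if and only if, for almost every $X^{(0)}$, Algorithm 2.2 converges to a demixing matrix for all large $p$.*

*(c) Suppose $\mathcal B$ has full measure in the unit sphere of every coordinate subspace. Then, for almost every $X^{(0)}$ and all large $p$, Algorithms 2.3 and 2.4 also converge to a demixing matrix with order at least $d^{\,p}$.*

**Theorem 4.2** *Consider Algorithm 2.2 in the kurtosis case, with $X^{(0)}$ Haar distributed.*

*(a) Let $\delta,\varepsilon\in(0,1)$ and*

$$3^p\ \ge\ \frac{4m^4}{\delta}\,\log\frac m\delta\,\log\frac{3m}\varepsilon .$$

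*With probability at least $1-\delta$, the first sweep is defined and $\operatorname{dist}(X^{(1)},\mathcal P)\le\varepsilon$.*

*(b) Let $c<1/2$ and let $p=p(m)\geq 1$ satisfy $3^p\le m^c$. There are positive kurtoses, depending on $m$, for which the probability of $\operatorname{dist}(X^{(1)},\mathcal P)\ge0.4$ tends to one as $m\to\infty$.*

For fixed $\delta$ and $\varepsilon<0.4$, the worst-case number of iterations per column for one-sweep separation thus lies between $(\frac12-o(1))\log_3m$ and $(4+o(1))\log_3m$. Deflation, by comparison, has $m-1$ consecutive stages.

The proofs use three lemmas. The first is the local theory of [1], [2], with a constant that does not depend on $p$.

**Lemma 4.3** *Assume (A1). There is a $c\ge1$, independent of $p$, such that the following holds for each of the three algorithms. If $X^*\in\mathcal P$ and $\rho=\|X-X^*\|\le1/(2c^2)$, then the sweep at $X$ is defined. Up to column signs, its result is within $(c\rho)^{d^p}\le\rho/2$ of $X^*$.*

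PROOF. Let $\sigma(x)$ be the distance from $x$ to $\{\pm e_r\}$. By (A1) there is a $c_0\ge1$ with $c_0\sigma(\psi(x))\le(c_0\sigma(x))^d$ whenever $c_0\sigma(x)\le1$. For such $x$, iteration does not increase $\sigma$, and $c_0\sigma(\psi^n(x))\le(c_0\sigma(x))^{d^n}$.

Projection, normalisation and the Gram-Schmidt process are Lipschitz near distinct coordinate vectors. By induction on $j$, the input of $\psi$ for column $j$ is therefore within $c_1\rho$ of $\pm x_j^*$, with $c_1$ independent of $p$. Hence $y_j$ is within $(c_0c_1\rho)^{d^p}$ of $\pm x_j^*$. Enlarging $c$ absorbs the Lipschitz constant of $Q$. □

For $1\le j\le l\le m-1$, let $P_{jl}$ be the projector onto the orthogonal complement of $\{y_\nu:\nu\le l,\ \nu\ne j\}$. We call $Y$ *$L$-separated* if it has no zero entry and, for all $j\le l$, any two nonzero terms of the list

$$|y_{ij}|\,\|P_{jl}e_i\|,\qquad i=1,\dots,m, \tag{2}$$

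differ by a factor greater than $e^L$.

**Lemma 4.4** *If $Y$ is $L$-separated and $e^L\ge16m$, then $Y$ has full rank and $\operatorname{dist}(Q(Y),\mathcal P)\le3me^{-L/2}$.*

PROOF. Fix $j\le l$ and write $P=P_{jl}$. Since $P\neq0$, the largest term of (2) is positive. Call it $T$, and let $r=r(j,l)$ be its index. The other terms decrease geometrically, so their sum is at most $\eta T$, where $\eta=2e^{-L}\le1/(8m)$. Thus $\|Py_j\|\ge(1-\eta)T>0$. Taking $j=l$ shows that $Y$ has full rank.

Put $v_j=Py_j/\|Py_j\|^2$. For fixed $l$, the vectors $v_1,\dots,v_l$ lie in the span of $y_1,\dots,y_l$ and satisfy $v_j^\top y_\nu=\delta_{j\nu}$. The orthogonal projector onto this span is therefore $\sum_{j\le l}y_jv_j^\top$. Let $\lambda^{(l)}\in\mathbb R^m$ be its diagonal, so that

$$\lambda^{(l)}_i=\sum_{j\le l}y_{ij}v_{ij}.$$

We have $|v_{ij}|\le\|Pe_i\|/\|Py_j\|$, and consequently

$$\sum_{i\ne r}|y_{ij}v_{ij}|\le\frac{\eta}{1-\eta}\le2\eta,\qquad\sum_iy_{ij}v_{ij}=1 .$$

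So $(y_{ij}v_{ij})_i$ is within $4\eta$ of $e_r$ in the $1$-norm. It follows that $\lambda^{(l)}$ is within $4l\eta$ of an integer vector with sum $l$. This also holds for $\lambda^{(0)}=0$ and $\lambda^{(m)}=(1,\dots,1)^\top$.

Write $Q(Y)=(q_{il})$. The vector $(q_{il}^2)_i=\lambda^{(l)}-\lambda^{(l-1)}$ is nonnegative, and it is within $4(2l-1)\eta<1$ of an integer vector with sum one. That integer vector has no negative entry, so it equals some $e_{\pi(l)}$. Hence

$$1-q_{\pi(l)l}^2\le2(2l-1)\eta<\tfrac12 .$$

The rows of $Q(Y)$ have norm one, so $\pi$ is injective. Finally,

$$\operatorname{dist}(Q(Y),\mathcal P)^2\le\sum_{l=1}^m2\big(1-|q_{\pi(l)l}|\big)\le4m^2\eta\le9m^2e^{-L}.\qquad\square$$

To exclude near ties we use the last column, which is never iterated. For $j<m$, let $X_\theta$ arise from $X$ by rotating columns $j$ and $m$, so that $x_j(\theta)=x_j\cos\theta+x_m\sin\theta$. This rotation preserves Haar measure. In Algorithm 2.2 it also leaves every $P_{jl}$ unchanged.

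**Lemma 4.5** *Let $X$ be Haar distributed, $j<m$, $i\ne i'$ and $0<\gamma\le1$. Let $\tau$ be a measurable function of the columns other than $j$ and $m$. Then*

$$\mathbb P\Big(\big|\log|x_{ij}/x_{i'j}|-\tau\big|\le\gamma\Big)\le\gamma\log(e/\gamma).$$

PROOF. Let $\omega$ be the angle between $a=(x_{ij},x_{im})$ and $b=(x_{i'j},x_{i'm})$. Fix $X$ and take $\theta$ uniform. Then $x_{ij}(\theta)/x_{i'j}(\theta)$ has the law of $(\|a\|/\|b\|)Z$, where $Z$ is Cauchy with location $\cos\omega$ and scale $|\sin\omega|$. The density of $\log|Z|$ at $t$ is

$$\frac{|\sin\omega|}{\pi}\,\frac{\cosh t}{\cosh^2t-\cos^2\omega}\le\frac1{\pi|\sin\omega|}.$$

As $\tau$ does not depend on $\theta$, the required probability is at most $\mathbb E\min(1,\gamma/|\sin\omega|)$.

Given row $i$, row $i'$ is a normalised standard Gaussian vector in its orthogonal complement. So $b$ is a positive multiple of a centred Gaussian vector with covariance $I-aa^\top$. Thus $|\cot\omega|$ has the law of $\sqrt{1-\|a\|^2}$ times the modulus of a standard Cauchy variable. Therefore $|\sin\omega|$ stochastically dominates $\sin(\pi U/2)\ge U$, with $U$ uniform on $[0,1]$. The claim follows from $\mathbb E\min(1,\gamma/U)=\gamma\log(e/\gamma)$. □

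PROOF OF THEOREM 4.1. *Logarithmic coordinates.* Near $e_r$ use the coordinates $t_i=x_i/x_r$, $i\ne r$. By (A1), $\psi$ takes the form $t_i\mapsto t_i^db_i(t)$, with $b_i$ of class $C^1$ and $b_i(0)\ne0$. Put $\beta_i=\log|b_i|$.

Choose a ball about $0$ on which this map has Lipschitz constant at most $1/2$ and $\|\nabla\beta_i\|\le K$ for all $i$. Shrink its radius below $1/(2K)$. If $t$ lies in the ball and has no zero entry, its iterates satisfy

$$d^{-n}\log|t_i^{(n)}|=\log|t_i|+\sum_{\nu<n}d^{-\nu-1}\beta_i(t^{(\nu)}). \tag{3}$$

The gradient of the sum converges uniformly as $n\to\infty$, and its norm is at most $K$. Formula (3) also holds for $i=r$, with $t_r=1$ and $\beta_r=0$.

Let $i\ne i'$, where we may assume $i\ne r$. The gradient of $d^{-n}\log|t_i^{(n)}/t_{i'}^{(n)}|$ converges locally uniformly. The limit is nonzero, because its $i$th component has modulus at least $1/|t_i|-2K>0$.

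In the variables $\log|t_i|$, the Jacobian of one step tends to $dI$ as $t\to0$. So $\mathrm D\psi$ is invertible somewhere. If $h$ is analytic, the analytic function $\det\big(h(x)x^\top+\mathrm Dh(x)(I-xx^\top)\big)$ therefore vanishes only on a null subset of the sphere. This proves the assertion about (A2) in Section 2.

*Regular points.* Call $x\in\mathcal B$ regular if every point of its orbit has no zero coordinate and has $\mathrm D\psi$ invertible. By (A2), preimages of null sets under $\psi$ are null. So almost every point of $\mathcal B$ is regular. Put

$$f_p(x)=\log\big|\psi^p(x)_i/\psi^p(x)_{i'}\big| .$$

A regular orbit enters one of the balls above after finitely many steps. By the chain rule, $d^{-p}\nabla f_p$ converges uniformly near each regular $x$ to a continuous tangent field $V$ with $V(x)\ne0$.

*Separation.* Fix $j\le l$ and $i\ne i'$. Call $X$ good if its first $m-1$ columns are regular and $V(x_j)^\top x_m\ne0$. Given $x_j$, the column $x_m$ is uniform on the unit sphere of the tangent space. Hence almost every $X$ with its first $m-1$ columns in $\mathcal B$ is good.

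Fix a circle $\theta\mapsto X_\theta$. Each good point on it lies in an open arc on which

$$\Big|\frac{\mathrm d}{\mathrm d\theta}f_p(x_j(\theta))\Big|\ge c_2d^{\,p}$$

for some $c_2>0$ and all large $p$. Put $L_p=d^{\,p}/p^2$. Terms $i$ and $i'$ of (2) can violate $L_p$-separation only if $f_p(x_j(\theta))$ lies in a certain interval of length $2L_p$. This interval does not depend on $\theta$, since $P_{jl}$ does not. The violating part of the arc thus has length at most $2/(c_2p^2)$.

By the Borel-Cantelli lemma, almost every point of the arc has a violation for only finitely many $p$. Countably many arcs cover the good points of the circle. By Fubini's theorem and the invariance of Haar measure, the same conclusion holds for almost every good $X$.

There are finitely many choices of $j,l,i,i'$. Hence, for almost every $X^{(0)}$ as in (a), $Y$ is $L_p$-separated for all large $p$. Lemma 4.4 gives the bound in (a), and Lemma 4.3 gives the convergence.

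*Part (b).* Each column of a Haar matrix is uniform on the sphere, so one implication follows from (a). Conversely, the first column of $X^{(k)}$ is $\pm\psi^{kp}(x_1^{(0)})$. If it tends to the attracting point $\pm e_r$, then $x_1^{(0)}\in\mathcal B$.

*Part (c).* For almost every $X^{(0)}$, the normalised projection of each column onto each nonzero coordinate subspace lies in $\mathcal B$. These subspaces are invariant under $\psi$, the basins are open, and attraction is locally uniform.

Let $p\to\infty$, and suppose that for each $\nu<j$ we have $\psi^n(z_\nu)\to\pm e_{r_\nu}$ uniformly in $n\ge p$, with distinct $r_\nu$. Then $z_j$ tends to the projection of $x_j$ onto the remaining coordinates. The same statement therefore holds for $z_j$, with a new index $r_j$. By induction $\operatorname{dist}(X^{(1)},\mathcal P)\to0$, and Lemma 4.3 applies. □

PROOF OF THEOREM 4.2. *Part (a).* Put

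$$\gamma=\frac{\delta}{2m^4\log(m/\delta)},\qquad L=\gamma N .$$

Almost surely $Y$ has no zero entry. By (1), a violation of $L$-separation by terms $i,i'$ of (2) implies an event of the kind in Lemma 4.5. The kurtoses and the norms $\|P_{jl}e_i\|$, $\|P_{jl}e_{i'}\|$ enter only through $\tau$.

There are at most $m^4/4$ such events, and $\log(e/\gamma)\le6\log(m/\delta)$. So $Y$ is $L$-separated with probability at least $1-\delta$. The hypothesis on $p$ gives $L\ge2\log(3m/\varepsilon)$, and in particular $e^L\ge16m$. Now apply Lemma 4.4.

*Part (b).* Choose $c<c'<1/2$ and put $n=\lfloor m^{c'}\rfloor$. Choose the kurtoses so that $\kappa_i^{(N-1)/2}=\mu^\nu$ for $i\in\{2\nu-1,2\nu\}$ and $\nu\le n$, and so that $\kappa_i^{(N-1)/2}=\mu^{n+1}$ for $i>2n$. The number $\mu>0$ will be small.

For $l=2\nu-1$, consider the minors of the matrix $(x_{ij}^N)$ in columns $1,\dots,l$. Let $\Delta_\nu$ be the minor in rows $1,\dots,l$, and $\Delta'_\nu$ the minor in rows $1,\dots,l-1,l+1$. Almost surely these minors and all leading principal minors are nonzero, and the sweep is defined. Indeed, each is a nonzero polynomial on either component of $O_m$.

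Let $\mu\to0$ and compare the powers of $\mu$ in the Plücker coordinates. The span of $y_1,\dots,y_{l-1}$ tends to that of $e_1,\dots,e_{l-1}$. The span of $y_1,\dots,y_l$ tends to that of $e_1,\dots,e_{l-1}$ and $\Delta_\nu e_l+\Delta'_\nu e_{l+1}$. So column $l$ of $X^{(1)}$ tends to the direction of this last vector.

If $\frac12\le|\Delta_\nu/\Delta'_\nu|\le2$, this direction has distance at least $(2-4/\sqrt5)^{1/2}>0.4$ from every $\pm e_i$. We may choose $\mu$ as small as we like for each $m$. It therefore suffices to show that, with probability tending to one, this ratio condition holds for some $\nu\le n$.

The condition is scale invariant and involves only the upper left $2n\times2n$ block of $X^{(0)}$. By Jiang's theorem [13], for $n=o(\sqrt m)$ the total variation distance between $\sqrt m$ times this block and a matrix of independent standard normals tends to zero. So we may assume that the entries are independent standard normals.

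Condition on rows $1,\dots,l-1$. Up to a common factor, $\Delta_\nu$ and $\Delta'_\nu$ are then independent copies of $S=\sum_{j\le l}c_jg_j^N$, where the $g_j$ are independent standard normals and $\max_j|c_j|=1$. Since $N$ is odd, $|S|\le4^{-N}$ confines one $g_j$, given the others, to an interval of length at most $1/2$. This has probability at most $1/4$. For $m\ge4$, Chebyshev's inequality also gives $\mathbb P(|S|>m^{N+1})\le l/m^2\le1/4$.

Thus, with probability at least $1/2$, $\log_2|S|$ lies in a fixed union of at most $3N\log_2m$ unit intervals. By the Cauchy-Schwarz inequality, two independent copies fall in the same interval with probability at least $1/(12N\log_2m)$. Conditioning successively, the ratio condition fails for all $\nu\le n$ with probability at most

$$\exp\big(-n/(12N\log_2m)\big),$$

which tends to zero. □

We finally consider a fixed $p$, including $p=1$. Here sampling error can be admitted. For a whitened sample $w_1,\dots,w_n$, the kurtosis version of FastICA replaces $h$ by

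$$\hat h(x)=\frac1n\sum_t(x^\top w_t)^3w_t-3\|x\|^2x .$$

For independent observations this cubic map tends to $h$ almost surely as $n\to\infty$.

**Theorem 4.6** *In the kurtosis case, fix $p\ge1$ and one of Algorithms 2.2–2.4. There are $\varepsilon_0,C>0$, depending on $m$, $p$ and the kurtoses, with the following property. Let the algorithm be run with a homogeneous cubic map $\hat h$ satisfying $\|\hat h-h\|\le\varepsilon$ on $S^{m-1}$, where $0<\varepsilon\le\varepsilon_0$. For almost every $X^{(0)}$, all sweeps are defined, and the iterates converge to a fixed point within $C\varepsilon$ of $\mathcal P$. The asymptotic linear rate is at most $C\varepsilon$. If $\hat h=h$, the limit is a demixing matrix and the order is at least $3^p$.*

PROOF. We decrease $\varepsilon_0$ finitely many times, and $\psi$ continues to denote the unperturbed map. Let $M_j$ be the manifold of ordered $j$-tuples of mutually orthogonal lines. The first $j$ new columns depend only on the first $j$ old ones, so a sweep induces partially defined maps $F_j:M_j\to M_j$. The last line of the image is spanned by

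$$u_j=P_j^+\,\hat h^{\,n_j}(P_jx_j).$$

Here $\hat h^{\,n_j}$ is the $n_j$-fold composite, with $n_j=p$ or $(m-j)p$. The projectors $P_j$ and $P_j^+$ depend only on $x_1,\dots,x_{j-1}$.

Suppose these columns are coordinate vectors and $\hat h=h$. Then they are reproduced, and $F_j$ acts on $x_j$ as $\psi^{n_j}$. All Gram determinants involved are nonzero there. Near the compact set of such configurations, $F_j$ is therefore smooth jointly in its argument and in the coefficients of $\hat h$.

*Step 1: null sets.* Let $J_j(X)$ be the Gram determinant of the derivatives of $u_j$ with respect to $x_j$ in the directions $x_j,\dots,x_m$. It is a rational function of $X$. Take $x_\nu=e_\nu$ for $\nu<j$, and take $x_j$ with nonzero entries in the remaining positions. By (1), $J_j$ is defined and nonzero there for $\hat h=h$, and hence for small $\varepsilon$. As $SO_m$ is connected, $J_j$ is defined and nonzero almost everywhere.

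Since $u_j$ is homogeneous in $x_j$, for almost every point of $M_{j-1}$ the map on the last line is a local diffeomorphism almost everywhere. Induction on $j$ and Fubini's theorem show that $F_j$ is defined almost everywhere and that preimages of null sets are null. In particular, almost every orbit is defined for all time.

*Step 2: limit behaviour.* We claim that along almost every orbit, each column eventually stays within $O(\varepsilon)$ of a fixed coordinate line. Suppose this holds for the first $j-1$ columns, where $j\le m-1$. Let $\tilde x^{(k)}$ be the normalised projection of $x_j^{(k)}$ onto the remaining coordinates. For large $k$,

$$\tilde x^{(k+1)}=\pm\psi^{n_j}(\tilde x^{(k)})+O(\varepsilon).$$

Put $\xi_i=|\kappa_i|^{1/2}|\tilde x_i|\big/\max_\nu|\kappa_\nu|^{1/2}|\tilde x_\nu|$. By (1), $\xi_i^{(k+1)}\le(\xi_i^{(k)})^3+\eta$, where $0<\eta=O(\varepsilon)$ and $\eta\le1/8$. On $[4\eta,1-4\eta]$ the sequence decreases by at least $\eta$ per step, and it cannot leave $[0,4\eta]$. So each $\xi_i$ eventually stays in $[0,4\eta]$ or in $[1-4\eta,1]$. Let $\Sigma\ne\emptyset$ be the set of indices of the second kind.

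There are finitely many lines with support $\Sigma$ on which $|\kappa_i|^{1/2}|x_i|$ is constant over $i\in\Sigma$. Each of them is fixed by $\psi^2$. At large even times, column $j$ therefore stays within $O(\varepsilon)$ of one of these lines. If $|\Sigma|=1$, the claim follows for column $j$.

*Step 3: unstable points.* If $|\Sigma|\ge2$, this line and the first $j-1$ coordinate lines form a fixed point $Z^*$ of the unperturbed map $F_j\circ F_j$. Its derivative $T$ has the eigenvalue $3^{2n_j}>1$. To see this, vary the last line with support in $\Sigma$: each $\log(\xi_i/\xi_{i'})$, $i,i'\in\Sigma$, is multiplied by $3^{2n_j}$.

Split the tangent space as $E_u\oplus E_c$, according to whether the eigenvalues of $T$ have modulus above one or not. Choose norms and $1<\alpha<\beta$ such that $T$ expands $E_u$ by at least $\beta$ and has norm at most $\alpha$ on $E_c$. Use the maximum of the two norms. On a small closed coordinate ball about $Z^*$, and for small $\varepsilon_0$, the perturbed map $F_j\circ F_j$ differs from $T$ by a map with Lipschitz constant at most $(\beta-\alpha)/2$.

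Consider two orbits that remain in this ball. If their difference $v$ satisfies $\|v_u\|\ge\|v_c\|$, this inequality persists, and $\|v_u\|$ grows by a factor of at least $(\alpha+\beta)/2>1$ per step. This forces $v=0$. So the closed set of points whose orbits remain in the ball meets each translate of $E_u$ at most once. It is null by Fubini's theorem, and its iterated preimages are null by Step 1. There are finitely many points $Z^*$, so $|\Sigma|\ge2$ occurs only on a null set. This proves the claim.

*Step 4: convergence.* Almost every orbit thus enters a ball of radius $C'\varepsilon$ about some $X^*\in\mathcal P$. By Lemma 4.3, the unperturbed sweep fixes $X^*$ up to signs and has zero derivative there. The perturbed sweep therefore moves $X^*$ by $O(\varepsilon)$ and has derivative $O(\varepsilon)$ on the ball. For large $C'$ and small $\varepsilon_0$ it is a contraction of the ball into itself, which gives the limit and the rate. If $\hat h=h$, the fixed point is $X^*$, and Lemma 4.3 gives the order. □

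Two questions remain open here. One is the exact constant in Theorem 4.2. The other is whether polylogarithmically many sweeps suffice from a random start when $p=1$.
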